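\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\B}{\mathbb B}
\newcommand{\Sp}{\mathbb S}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\title{A Square-Root Law for the Robust Boundary Property of Linearization Remainders in Set-Membership Filtering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Monte Carlo set-membership filter exploits a special feature of the planar radar: every boundary point of its linearization remainder set comes from the boundary of the state ellipsoid. This paper asks which maps with $n$ states and $m$ outputs have this boundary property. For almost every Hessian, an algebraic criterion decides the question on small ellipsoids. Our main result is that a map having the property robustly, that is, also after small quadratic perturbations, exists if and only if $m\le\mu(n)$, where $n-\mu(n)$ has exact order $\sqrt n$. Independent Gaussian Hessians have the property with probability tending to one when $2\le m\le n-C\sqrt{n\log n}$. We also determine when the weaker property needed for bounding ellipsoids holds, and show that adding the center to the boundary restores it under an explicit bound on fourth derivatives. The three-dimensional radar has the weaker property but, at nonzero elevation, not the boundary property.
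\end{abstract}

\noindent{\bf keywords:} Set-membership filter; boundary sampling; linearization remainder; quadratic maps; target tracking.

\section{Introduction}

Set-membership filters estimate the state of a system whose noises are known only to be bounded. For linear systems, recursive ellipsoidal estimates go back to Schweppe \cite{Sch} and can be computed by convex optimization \cite{EC}. For nonlinear systems, one usually linearizes at the center of the current ellipsoid and treats the remainder as an additional bounded noise \cite{SC}. The remainder must then be enclosed at every time step.

Wang, Shen, Zhu and Pan \cite{W16} compute the enclosure from samples. For the planar range--bearing sensor, they prove that the boundary of the remainder set lies in the image of the boundary of the state ellipsoid, so that interior samples can be discarded. Their proof evaluates one particular $2\times2$ Jacobian determinant. Quadratic systems are also considered in \cite{W18}. Later work justifies boundary sampling for homeomorphisms \cite{W19} and for submersions \cite{Lew}. A remainder is never a submersion, because its Jacobian vanishes at the center. It is therefore natural to ask whether the theorem of \cite{W16} is an accident of one sensor, and how many outputs a model with $n$ states can have if the theorem is to survive small modeling errors.

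Known tools give partial answers. A quadratic remainder is a submersion away from the center only if every nonzero combination of its Hessians is invertible, which allows $m=O(\log n)$ outputs \cite{Adams}. The second-order open mapping theorem \cite[Chapter 20]{AS}, applied at the center, requires $m$ negative eigenvalues in every nonzero combination, which forces $m\le n/2$. Finer results on quadratic maps \cite{AK,AZ} concern regular zeros and surjectivity. The boundary property, however, is sensitive to critical points throughout the ellipsoid.

In this paper, we show that the largest number $\mu(n)$ of outputs for which the boundary property can hold robustly satisfies
\[
n-2\sqrt n<\mu(n)\le n-\tfrac12\sqrt n+\tfrac14\log_2 n+1 .
\]
The lower bound is attained by generic complex quadratic maps. The upper bound combines a linear free resolution with Adams' theorem on vector fields on spheres. Beyond $\mu(n)$ outputs, the property fails on arbitrarily small ellipsoids unless the Hessian belongs to a set of measure zero. This applies, in particular, to state transition maps in every dimension $n\ge3$. We then examine what remains true for the bounding ellipsoid, which is all that the filter uses.

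Section \ref{s2} formulates the problem, and Section \ref{s3} gives the Hessian criterion. The square-root law and a Gaussian counterpart are presented in Section \ref{s4}. Section \ref{s5} treats bounding ellipsoids, Section \ref{s6} contains examples in target tracking, and Section \ref{s7} concludes.

\section{Preliminaries}\label{s2}
\subsection{Problem formulation}

Let $\Omega\subset\R^n$ be nonempty and open, with $n\ge2$, and let $h:\Omega\to\R^m$ be a $C^2$ measurement or state transition map. Denote the closed unit ball of $\R^n$ by $\B$ and the unit sphere by $\Sp$. A \emph{state ellipsoid} is a set $x+E\B\subset\Omega$ with $E$ invertible. Its remainder is
\[
g(u)=h(x+Eu)-h(x)-Dh(x)Eu,\qquad u\in\B .
\]
We study the two statements
\begin{align}
&\partial\big(g(\B)\big)\subset g(\Sp),\tag{B}\\
&\text{every ellipsoid containing $g(\Sp)$ contains $g(\B)$.}\tag{C}
\end{align}
The map $h$ has the \emph{boundary property} if (B) holds for every state ellipsoid, and the \emph{covering property} if (C) does. Statement (B) is the conclusion of the theorem in \cite[Section 4.2]{W16}. It implies (C), since a compact set lies in the convex hull of its boundary. Either property is \emph{robust} if $h+q$ has it for every homogeneous quadratic map $q$ with sufficiently small coefficients. Both statements involve the whole sphere; the error caused by taking finitely many samples is a separate issue, not considered here.

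\subsection{Folded and fold-free Hessians}

A \emph{Hessian} is a symmetric bilinear map $H:\R^n\times\R^n\to\R^m$, given by symmetric matrices $H_1,\dots,H_m$. We write
\[
H_\lambda=\sum_i\lambda_iH_i,\qquad Q(v)=\tfrac12H(v,v),\qquad L_v=H(v,\cdot)=DQ(v),
\]
and let $\|H\|$ be the maximum of $\|H(v,w)\|$ over unit vectors $v,w$. Note that $H_\lambda v=0$ is equivalent to $\lambda^TL_v=0$.

We call $H$ \emph{folded} if there are $v\in\R^n$, possibly zero, and $\lambda\ne0$ such that
\begin{equation}\label{fold}
H_\lambda v=0,\qquad w^TH_\lambda w>0\ \text{ for all } w\in\ker L_v\setminus\{0\}.
\end{equation}
For $2\le m\le n$, put $d=n-m$. A \emph{weak fold} is a triple $(v,\lambda,K)$, consisting of unit vectors $v,\lambda$ and a subspace $K\subset\R^n$ of dimension $d+1$, such that
\begin{equation}\label{weak}
H_\lambda v=0,\qquad K\subset\ker L_v,\qquad w^TH_\lambda w\ge0\ \text{ for all } w\in K .
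\end{equation}
We call $H$ \emph{fold-free} if $2\le m\le n$ and it has no weak fold. This is the index condition of Agrachev and Sarychev (see \cite[Chapter 20]{AS}), imposed at every nonzero critical point of $Q$ but not at the origin.

\section{A Hessian criterion for the boundary property}\label{s3}

In this section, the boundary property on small ellipsoids is reduced to a question about the Hessian.

\begin{theorem}\label{crit}
Let $m\ge2$.
\begin{itemize}
\item[(i)] If $H$ is fold-free, there is $\varepsilon>0$ such that every $C^2$ map $h$ satisfies {\rm(B)} on every state ellipsoid throughout which $\|D^2h-H\|\le\varepsilon$.
\item[(ii)] If $D^2h(x)$ is folded, there is an invertible $E$ such that {\rm(B)} fails on $x+\rho E\B$ for all sufficiently small $\rho>0$.
\item[(iii)] Lebesgue almost every Hessian is either fold-free or folded.
\end{itemize}
\end{theorem}
\noindent\textbf{Proof:} See Appendix.

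\begin{remark}
In (i), there is no restriction on the shape of the ellipsoid. Part (ii) says more than that the remainder fails to be an open map, since a fold could be hidden by another part of the image. The proof exposes it by choosing a thin ellipsoid.
\end{remark}

\section{The number of outputs}\label{s4}

We now find the dimensions in which fold-free Hessians exist, and then show that they are typical in almost the same range.

\subsection{The square-root law}

\begin{theorem}\label{main}
For each $n\ge2$ there is an integer $\mu(n)\ge1$ such that a $C^2$ map with $n$ states, $m$ outputs and the robust boundary property exists if and only if $m\le\mu(n)$. It satisfies
\begin{equation}\label{law}
\tfrac12\sqrt n-\tfrac14\log_2n-1\ \le\ n-\mu(n)\ <\ 2\sqrt n ,
\end{equation}
and $\mu(n)\le n-1$ for $n\ge3$. If $m>\mu(n)$, almost every Hessian is folded.
\end{theorem}

We prepare the proof with three lemmas.

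\begin{lemma}\label{rank}
Let $H$ be fold-free. Then $\operatorname{rank}L_v\ge m-d$ for all $v\ne0$. If $m\ge3$, then $(H_1,\dots,H_{m-1})$ is also fold-free.
\end{lemma}
\begin{proof}
Suppose that $\operatorname{rank}L_v\le m-d-1$ for a unit vector $v$. Then $\dim\ker L_v\ge2d+1$, and $\lambda^TL_v=0$ for some unit vector $\lambda$. A quadratic form in at least $2d+1$ variables is semidefinite on some subspace of dimension $d+1$. Hence $\lambda$ or $-\lambda$ gives a weak fold.

Next, let $(v,\lambda,K)$ be a weak fold of $(H_1,\dots,H_{m-1})$, so that $\dim K=d+2$. The set $\{w\in K:v^TH_mw=0\}$ contains a subspace of dimension $d+1$. Together with $v$ and $(\lambda,0)$, it forms a weak fold of $H$.
\end{proof}

\begin{lemma}[Obstruction Lemma]\label{obs}
Let $1\le r<m\le n$. Let $v\mapsto L_v$ be a linear map from $\R^n$ to the real $m\times n$ matrices, with $\operatorname{rank}L_v>m-r$ for all $v\ne0$. Then
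\[
n\le 2r(n-m+r)+2r\log_2(2n).
\]
\end{lemma}
\begin{proof}
Let $X$ be an $m\times n$ matrix of indeterminates, let $S=\R[X]$, and let $I$ be the ideal generated by the minors of size $m-r+1$. Write $\nu(s)$ for the exponent of $2$ in a positive integer $s$. We use three published facts.
\begin{itemize}
\item[(a)] The codimension and the degree of $S/I$ are \cite[Lectures 12 and 19]{Harris}
\[
c=r(n-m+r),\qquad e=\prod_{i=0}^{r-1}\binom{n+i}{m-r}\Big/\binom{m-r+i}{m-r}.
\]
\item[(b)] The ring $S/I$ has a graded Ulrich module $U$ of rank one \cite{BRW}. Such a module has an $S$-free resolution $0\to F_c\to\dots\to F_0\to U\to0$ in which $F_i$ has rank $e\binom ci$ and the maps $F_i\to F_{i-1}$ are matrices of linear forms (\cite{BHU}; see also \cite[Theorem 3.2]{KS}).
\item[(c)] If a real $s\times s$ matrix depends linearly on $v\in\R^n$ and is invertible for all $v\ne0$, then $n$ is at most the Radon--Hurwitz number of $s$ \cite{Adams}. In particular, $n\le2\nu(s)+2$.
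\end{itemize}

Fix $v\ne0$. Some element of $I$ is nonzero at $X=L_v$, and it annihilates $U$. Thus the localization of $U$ at this point is zero. The localized complex $0\to F_c\to\dots\to F_0\to0$ is then exact. As it consists of free modules, it splits, and it remains exact after the substitution $X=L_v$. We obtain an exact complex of real vector spaces whose differential $\delta_v$ is linear in $v$.

Following a standard device of $K$-theory, consider $T_v=\delta_v+\delta_v^T$. Since $\delta_v^2=0$, the vectors $\delta_vy$ and $\delta_v^Ty$ are orthogonal. If $T_vy=0$, both vanish. By exactness, $y$ then lies in the range of $\delta_v$ and is orthogonal to it, so $y=0$. Hence $T_v$ maps the sum of the even terms isomorphically onto the sum of the odd terms. Both have dimension $e2^{c-1}$, and (c) gives
\[
n\le2c+2\nu(e).
\]
Finally, $\nu\big(\binom ab\big)\le\log_2a$ by Kummer's theorem on binomial coefficients, so (a) gives $\nu(e)\le r\log_2(2n)$.
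\end{proof}

\begin{lemma}[Construction Lemma]\label{con}
Let $k\ge0$ be an integer with $(k+1)(k+2)\ge n$, and suppose that $M=\lfloor n/2\rfloor-k\ge1$. Then there is a fold-free Hessian with $m=2M$ outputs.
\end{lemma}
\begin{proof}
Put $N=\lfloor n/2\rfloor$ and $N'=\lceil n/2\rceil$, so that $\binom{k+2}2\ge N'$. Identify $\R^m$ with $\C^M$, and $\R^n$ with $V=\C^N\times\R^{N'-N}\subset\C^{N'}$. Let $\Phi:\C^{N'}\times\C^{N'}\to\C^M$ be symmetric and complex bilinear, and let $H$ be its restriction to $V\times V$. Here $d=2k+N'-N$. We show that $H$ is fold-free for generic $\Phi$.

Suppose that $(v,\lambda,K)$ is a weak fold. Write the real functional $\lambda$ as $\operatorname{Re}\ell$, with $\ell\ne0$ complex linear. The space $K\cap\C^N$ contains a real subspace $K_0$ of dimension $2k+1$. Its complex span $Z\subset\C^N$ has complex dimension $k+1+j$ for some $0\le j\le k$. By (\ref{weak}) and complex linearity,
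\begin{equation}\label{lin}
\ell\Phi(v,\C^N)=0,\qquad \Phi(v,Z)=0 .
\end{equation}
Let $s$ be the rank of the complex symmetric form $\ell\Phi$ on $Z$. In suitable coordinates its real part is $\operatorname{Re}(z_1^2+\dots+z_s^2)$, which has $s$ negative eigenvalues. This real part is nonnegative on $K_0$, so $2k+1\le2(k+1+j)-s$. Therefore
\begin{equation}\label{cor}
\ell\Phi|_{Z\times Z}\ \text{ has corank at least } k-j .
\end{equation}
We count, in complex dimensions, the maps $\Phi$ for which such $v,\ell,Z$ exist.

\emph{Case 1: $v\in Z$.} Then $v\in\C^N$, $\Phi(v,v)=0$ and $\ell\Phi(v,\C^N)=0$. For fixed $v$ and $\ell$, these are $N+M-1$ independent linear conditions. Up to scaling, $v$ and $\ell$ depend on $N+M-2$ parameters. Thus these $\Phi$ lie in a proper algebraic subset.

\emph{Case 2: $v\notin Z$.} Fix $v,\ell,Z$, and choose a complement $W\supset Z$ of $\C v$ in $\C^{N'}$. The data $\Phi(v,\cdot)$ and $\Phi|_{W\times W}$ can be prescribed independently. Condition (\ref{lin}) has codimension $N+(M-1)(k+1+j)$ in the first, and (\ref{cor}) has codimension $(k-j)(k-j+1)/2$ in the second. The lines $\C v$, $\C\ell$ and the subspace $Z$ depend on at most
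\[
(N'-1)+(M-1)+(k+1+j)(M-1-j)
\]
parameters. Subtracting, we find that these $\Phi$ form a set of codimension at least
\[
k+1+j(k+1+j)+\frac{(k-j)(k-j+1)}2-(N'-1)
=\binom{k+2}2-N'+1+\frac{j(3j+1)}2\ \ge\ 1 .
\]

There are finitely many values of $j$, so a generic $\Phi$ avoids both cases.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
For $m=1$, an indefinite quadratic form has the robust boundary property, because it and its small quadratic perturbations have no local extrema.

Let $m\ge2$. If $H$ is fold-free, then $Q$ has the robust boundary property by Theorem \ref{crit}(i). If no fold-free Hessian exists, then almost every Hessian is folded by Theorem \ref{crit}(iii). In that case, for any $h$ and $x$ there are arbitrarily small $q$ for which $D^2(h+q)(x)$ is folded, and Theorem \ref{crit}(ii) shows that $h$ is not robust. So robust maps exist exactly when fold-free Hessians do. By Lemma \ref{rank}, the admissible values of $m$ form an interval $1\le m\le\mu(n)$, with $\mu(n)\le n$.

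Take the least $k$ with $(k+1)(k+2)\ge n$. Then $k(k+1)\le n-1$, so $2k+1<2\sqrt n$. Lemma \ref{con} gives $\mu(n)\ge2M\ge n-2k-1$, and this is trivially true when $M\le0$. The right-hand inequality of (\ref{law}) follows.

For the left-hand inequality, put $m=\mu(n)$, $d=n-m$ and $r=d+1$. If $r\ge m$, then $d\ge(n-1)/2$, which is enough. Otherwise, Lemmas \ref{rank} and \ref{obs} apply to a fold-free Hessian and give
\[
n\le2r(2r-1)+2r\log_2(2n)=4r^2+2r\log_2n\le\big(2r+\tfrac12\log_2n\big)^2 ,
\]
as required.

Lastly, suppose that $\mu(n)=n$. By Lemma \ref{rank}, some $H$ has $L_v$ invertible for all $v\neq0$. It defines a commutative multiplication on $\R^n$ without zero divisors. By Hopf's theorem \cite{Hopf}, this is possible only for $n\le2$.
\end{proof}

\begin{example}
We have $\mu(2)=\mu(3)=2$ and $\mu(4)=3$. For $z\mapsto z^2$ on $\C$ and $(z,w)\mapsto(|z|^2-|w|^2,2z\bar w)$ on $\C^2$, every $H_\lambda$ with $\lambda\ne0$ is invertible, so there is no weak fold. For $(a^2-c^2,b^2-c^2)$ on $\R^3$, a unit null vector $v$ of $H_\lambda$, $\lambda\ne0$, lies on a coordinate axis, and $H_\lambda$ is indefinite on $\ker L_v=v^\perp$.
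\end{example}

\subsection{Gaussian Hessians}

The maps in Lemma \ref{con} have a complex structure. At the cost of a factor $\sqrt{\log n}$ in the gap $n-m$, no structure is needed. A GOE matrix is a symmetric matrix whose entries on and above the diagonal are independent centered Gaussians, of variance $2$ on the diagonal and $1$ above it.

\begin{theorem}\label{gauss}
There is an absolute constant $C$ with the following property. If $2\le m\le n-C\sqrt{n\log n}$ and $H_1,\dots,H_m$ are independent GOE matrices, then $H$ is fold-free with probability tending to one as $n\to\infty$.
\end{theorem}
\noindent\textbf{Proof:} See Appendix.

\begin{remark}
By Theorem \ref{main}, the same probability is exactly zero when $n-m<\frac12\sqrt n-\frac14\log_2n-1$.
\end{remark}

\section{Ellipsoid bounding of the remainder}\label{s5}

In this section, we show that only the folds (\ref{fold}) with $v=0$ obstruct the covering property, and that their effect can often be removed by one additional point.

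\subsection{The covering property}

The next statement is a form of Osserman's convex hull criterion \cite{Oss}, adapted to remainders. We include the short proof.

\begin{theorem}\label{cov}
A $C^2$ map $h$ has the covering property if and only if there are no $x\in\Omega$ and $\lambda\in\R^m$ with $\sum_i\lambda_iD^2h_i(x)\succ0$.
\end{theorem}
\begin{proof}
Suppose that such $x$ and $\lambda$ exist. For a small ball centered at $x$, we have $\lambda^Tg>0$ on $\Sp$. Some ball then contains $g(\Sp)$ but not $g(0)=0$.

Conversely, if (C) fails, separation gives $\lambda$ and $u_0\in\B$ with $\lambda^Tg(u_0)<\min_{\Sp}\lambda^Tg$. For small $\eta>0$, the function $\lambda^Tg(u)-\eta\|u\|^2$ attains its minimum over $\B$ at an interior point $u$. There, $E^T\big(\sum_i\lambda_iD^2h_i(x+Eu)\big)E\succeq2\eta I$.
\end{proof}

\begin{remark}
Every nonzero combination of linearly independent traceless symmetric matrices is indefinite, and this persists under small perturbations. Thus the covering property can be robust with $n(n+1)/2-1$ outputs, far more than $\mu(n)$.
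\end{remark}

\subsection{Adding the center}

For $P\succ0$, write $\|z\|_P=(z^TP^{-1}z)^{1/2}$.

\begin{theorem}\label{center}
Let $h$ be $C^4$.
\begin{itemize}
\item[(i)] An ellipsoid $\{z:\|z-z_c\|_P\le1\}$ containing $g(\Sp)\cup\{0\}$ contains $g(\B)$, provided that
\[
A:=\max_{u\in\Sp,\ |t|\le1}\Big\|\frac{d^4}{dt^4}g(tu)\Big\|_P\le12\beta^2,\qquad \beta:=\min_{u\in\Sp}\|g(u)\|_P .
\]
This always holds if $h$ is a polynomial of degree at most three.
\item[(ii)] Suppose that $D^2h_1(x),\dots,D^2h_m(x)$ are linearly independent and have a positive definite combination. Fix an invertible $E$, and consider $x+\rho E\B$. For all sufficiently small $\rho>0$, an ellipsoid of minimum trace or minimum volume containing $g(\Sp)\cup\{0\}$ contains $g(\B)$, and so is optimal for $g(\B)$.
\end{itemize}
\end{theorem}
\begin{proof}
(i) Fix $u\in\Sp$. For $|t|\le1$, the weights $w_\pm=t^2(1\pm t)/2$ and $w_0=1-t^2$ are nonnegative and sum to one. The cubic $p(t)=w_+g(u)+w_-g(-u)$ agrees with $g(tu)$ at $t=\pm1$, and to first order at $t=0$. The Hermite error formula, applied to each linear functional, gives
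\[
\|g(tu)-p(t)\|_P\le At^2(1-t^2)/24 .
\]
Now apply the identity
\[
\Big\|\sum_iw_iz_i-z_c\Big\|_P^2=\sum_iw_i\|z_i-z_c\|_P^2-\sum_{i<j}w_iw_j\|z_i-z_j\|_P^2
\]
to the points $g(u)$, $g(-u)$ and $0$. It yields $\|p(t)-z_c\|_P^2\le1-t^2(1-t^2)\beta^2$. Therefore
\[
\|g(tu)-z_c\|_P\le1-t^2(1-t^2)\big(\beta^2/2-A/24\big)\le1 .
\]

(ii) Let $H=D^2h(x)$. As $\rho\to0$, $\rho^{-2}g(u)\to Q(Eu)$ uniformly. By the assumptions, $Q(E\Sp)$ spans $\R^m$ and does not contain $0$. Hence the convex hull of $g(\Sp)\cup\{0\}$ contains a ball of radius $c_1\rho^2$ and lies in a ball of radius $c_2\rho^2$, with $c_1,c_2>0$ independent of small $\rho$. All semiaxes of the optimal ellipsoid are at least $c_1\rho^2$. Comparing its trace or volume with that of the outer ball shows that they are all $O(\rho^2)$. Thus $\beta$ stays away from zero, while $A=O(\rho^4/\rho^2)\to0$, and (i) applies.
\end{proof}

\section{Examples in target tracking}\label{s6}

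In this section, the criteria are applied to three standard sensors. Angles are taken on a domain where they are smooth.

\begin{example}[Planar radar]
At unit range, let $a$ and $b$ be the radial and tangential displacements. The quadratic part of range and bearing is $Q=(b^2/2,-ab)$. Adding $\eta a^2$ to the range, for any $\eta>0$, creates a definite Hessian and destroys even the covering property. So the boundary property proved in \cite{W16} is not robust, and this Hessian belongs to the exceptional set of Theorem \ref{crit}(iii).
\end{example}

\begin{example}[Three-dimensional radar]
Let $h$ consist of range, azimuth and elevation from the origin. After a rotation and a scaling, the center is $(\cos\varphi,0,\sin\varphi)$. Assume that $0<|\varphi|<\pi/2$, and put $\tau=\tan\varphi$. Expanding $h$ at the point
\[
\big((1+a)\cos\varphi-c\sin\varphi,\ b,\ (1+a)\sin\varphi+c\cos\varphi\big)
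\]
in powers of $(a,b,c)$ gives the quadratic part
\[
Q(a,b,c)=\Big(\frac{b^2+c^2}2,\ -\frac{b(a-\tau c)}{\cos\varphi},\ -ac-\frac{\tau b^2}2\Big).
\]
Take $v=(0,1,0)$ and $\lambda=(-\tau^2,0,-\tau)$. Then $\lambda^TQ=\tau ac-\tau^2c^2/2$, so $H_\lambda v=0$. The kernel of $L_v$ is spanned by $w=(\tau,0,1)$, and $w^TH_\lambda w=\tau^2>0$. The Hessian is folded, and (B) fails on arbitrarily small ellipsoids.

Nevertheless, (C) holds on every state ellipsoid. Each component of $h$ is affine along rays from the origin, so $D^2h(x)(x,x)=0$ and Theorem \ref{cov} applies. The argument remains valid when the velocity is added to the state and the range rate to the outputs.
\end{example}

\begin{example}[Two range sensors]
Let $h(x)=(\|x-s_1\|,\|x-s_2\|)$, where $s_1\ne s_2$ and $x$ is off the line through them. The two Hessians are positive semidefinite, with different one-dimensional kernels. They are therefore linearly independent, and their sum is positive definite. By Theorem \ref{cov}, the stacked map lacks the covering property, although each sensor alone has it. By Theorem \ref{center}(ii), adding the center gives the exact optimal enclosure for all sufficiently small ellipsoids of a given shape.
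\end{example}

\section{Conclusion}\label{s7}

The boundary property behind the Monte Carlo set-membership filter can hold robustly with up to $n-\Theta(\sqrt n)$ outputs, and no more. For the bounding ellipsoid, the only obstruction is a definite combination of Hessians, and one additional point removes it under the conditions of Theorem \ref{center}. It remains open whether $(n-\mu(n))/\sqrt n$ converges, and whether the logarithm in Theorem \ref{gauss} is necessary.

\section{Appendix}

\begin{proof}[Proof of Theorem \ref{crit}]
Write $G(v)=h(x+v)-h(x)-Dh(x)v$, so that $g(u)=G(Eu)$.

(i) By compactness of the spheres and of the Grassmannian, there is $\varepsilon>0$ such that no unit vectors $v,\lambda$ and no $(d+1)$-dimensional subspace $K$ satisfy
\begin{equation}\label{approx}
\|H_\lambda v\|\le\varepsilon,\qquad \|L_vw\|\le\varepsilon\ \text{ and }\ w^TH_\lambda w\ge-\varepsilon\ \text{ for all unit } w\in K .
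\end{equation}
Assume that $\|D^2h-H\|\le\varepsilon$ on the state ellipsoid, and put $Y=g(\B)$ and $Y'=g(\Sp)$.

Suppose that $z\in\partial Y$ lies outside $Y'\cup\{0\}$. Choose $z_0\notin Y$ with $2\|z_0-z\|<\operatorname{dist}(z,Y'\cup\{0\})$, and let $v$ minimize $\|G(v)-z_0\|^2$ over $E\B$. Then $\|G(v)-z\|\le2\|z_0-z\|$, so $v$ is a nonzero interior point. Let $\lambda$ be the unit vector in the direction of $G(v)-z_0$. The first- and second-order conditions for a minimum give
\[
\lambda^TDG(v)=0,\qquad \lambda^TD^2h(x+v)(w,w)\ge0\ \text{ for } w\in\ker DG(v).
\]
In particular, $\ker DG(v)$ contains a subspace $K$ of dimension $d+1$. Since $DG(v)=\int_0^1D^2h(x+tv)(v,\cdot)\,dt$, we have $\|DG(v)-L_v\|\le\varepsilon\|v\|$. Hence $(v/\|v\|,\lambda,K)$ satisfies (\ref{approx}), a contradiction. Thus $\partial Y\subset Y'\cup\{0\}$.

If $0\notin Y'$, a small punctured ball about $0$ misses $\partial Y$. It is connected, as $m\ge2$. It also meets $Y$, because $Y$ is connected and contains both $0$ and $Y'$. So it lies in $Y$, and $0$ is an interior point of $Y$. This proves (B).

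(ii) Let $v,\lambda$ satisfy (\ref{fold}) for $H=D^2h(x)$. By Finsler's lemma, $H_\lambda+2\gamma L_v^TL_v\succ0$ for some $\gamma>0$. Define
\[
F(y)=\lambda^TQ(y)+\gamma\|Q(y)-Q(v)\|^2 .
\]
This function is even. At $v$, its value and gradient vanish and its Hessian is positive definite. Hence $O=\{F>0\}\cup\{v,-v\}$ is open.

If $v\ne0$, then $Q(v)\ne0$; otherwise $v\in\ker L_v$, and (\ref{fold}) would fail for $w=v$. Since $F(tv)=\gamma(t^2-1)^2\|Q(v)\|^2$, the set $O$ contains the segment $[-2v,2v]$. This is also true if $v=0$. In either case, there is an ellipsoid $E\B\subset O$ with $\pm v$ in its interior. Then $\min_{E\B}F=0<\min_{E\Sp}F$.

Put $z_0=Q(v)-\lambda/(2\gamma)$ and $\alpha=\|\lambda\|/(2\gamma)$. As $\lambda^TQ(v)=0$, we have $F=\gamma(\|Q-z_0\|^2-\alpha^2)$. Therefore
\[
0<\alpha=\operatorname{dist}(z_0,Q(E\B))<\operatorname{dist}(z_0,Q(E\Sp)).
\]
For the ellipsoid $x+\rho E\B$, $\rho^{-2}g(u)\to Q(Eu)$ uniformly as $\rho\to0$. So, for small $\rho$,
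\[
0<\operatorname{dist}(\rho^2z_0,g(\B))<\operatorname{dist}(\rho^2z_0,g(\Sp)).
\]
A point of $g(\B)$ nearest to $\rho^2z_0$ is a boundary point outside $g(\Sp)$.

(iii) If $m>n$, fix $v\ne0$. For almost every $H$, the matrix $L_v$ is injective, and any $\lambda\ne0$ orthogonal to its range satisfies (\ref{fold}).

Let $m\le n$. The Hessians that are neither folded nor fold-free form a semialgebraic set, so it suffices to show that this set has empty interior. For fixed unit $v$ and $\lambda$, the equations $L_vv=0$ and $\lambda^TL_v=0$ are $m+n-1$ independent linear conditions on $H$. The pair $(v,\lambda)$ has $m+n-2$ parameters. Thus almost every $H$ admits no such pair. It remains to show that such an $H$, if it has a weak fold $(v,\lambda,K)$, is a limit of folded Hessians.

Since $L_vv\ne0$, we have $v\notin K$. Choose a complement $W\supset K$ of $\R v$. Define a Hessian $H'$ by letting $H'(v,\cdot)$ be a surjection $\R^n\to\lambda^\perp$ with kernel $K$, and setting $H'(w,w')=(w^Tw')\lambda$ on $W\times W$. The map $(H+tH')(v,\cdot)$ induces a linear map $\R^n/K\to\lambda^\perp$ between spaces of dimension $m-1$. Its determinant is a nonzero polynomial in $t$. For all small $t>0$, the kernel of $(H+tH')(v,\cdot)$ is therefore exactly $K$. Moreover, $(H+tH')_\lambda$ annihilates $v$ and is positive definite on $K$. So $H+tH'$ is folded.
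\end{proof}

\begin{proof}[Proof of Theorem \ref{gauss}]
By Lemma \ref{rank}, we may assume that $d=\lceil C\sqrt{n\log n}\,\rceil$. Let $n$ be large, and put $j=\lfloor d/4\rfloor$ and $l=d+j$. Markov's inequality for the sum of the squared entries shows that $\|H\|\le n^2$ with probability tending to one.

Fix unit vectors $v$ and $\lambda$, and let $\Gamma$ be the restriction of $L_v$ to $v^\perp$. By orthogonal invariance, $\Gamma$ is an $m\times(n-1)$ standard Gaussian matrix, independent of the form $H_\lambda$ on $v^\perp$. Let $W\subset v^\perp$ be spanned by eigenvectors of $\Gamma^T\Gamma$ for its $l$ smallest eigenvalues. We estimate the probabilities of two events.

\emph{Event I: at least $j$ of the $m$ singular values of $\Gamma$ are at most $1/n$.} In this event, $\|\Gamma^Ty\|\le\|y\|/n$ on some $j$-dimensional subspace of $\R^m$. Choose a set $J$ of $j$ coordinates maximizing the absolute value of the corresponding minor of a basis matrix. By Cramer's rule, the subspace has a basis with entries in $[-1,1]$ whose restriction to $J$ is the standard basis. Hence each row of $\Gamma$ indexed by $J$ is within $n^{-1/2}$ of the span of the rows outside $J$. This span has codimension at least $d$, and a standard Gaussian vector in $\R^d$ has norm at most $t$ with probability at most $t^d$. Conditioning on the rows outside $J$ and summing over $J$, we find that Event I has probability at most $2^nn^{-dj/2}$.

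\emph{Event II: the form $H_\lambda$ on $W$ has at least $d$ eigenvalues in $[-1,\infty)$.} Given $\Gamma$, this form is a GOE matrix of size $l$, with eigenvalues $\theta_1,\dots,\theta_l$. Let $\phi$ equal $0$ below $-0.2$, equal $1$ above $-0.1$, and be linear in between. Event II implies $l^{-1}\sum_i\phi(\theta_i/\sqrt l)\ge d/l\ge0.8$. By the semicircle law, the mean of this average is below $0.6$ for large $l$. By concentration of Lipschitz spectral averages \cite[Sections 2.1 and 2.3]{AGZ}, a deviation of $0.2$ has probability at most $2\exp(-c_0l^2)$, for an absolute constant $c_0>0$.

Now let $v$ and $\lambda$ range over $n^{-7}$-nets of the two unit spheres. There are at most $(3n^7)^{2n}$ pairs. If $C$ is large enough, then with probability tending to one, $\|H\|\le n^2$ and neither event occurs for any pair. Assume this, and suppose that $(v',\lambda',K)$ is a weak fold.

Choose net points $v,\lambda$ within $n^{-7}$ of $v',\lambda'$, and a $d$-dimensional subspace $K'\subset K\cap v^\perp$. Every unit $w\in K'$ satisfies
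\[
\|\Gamma w\|\le n^{-5},\qquad w^TH_\lambda w\ge-n^{-5}.
\]
The spectrum of $\Gamma^T\Gamma$ consists of $d-1$ zeros and the $m$ squared singular values. Since Event I does not occur, its eigenvalues on $v^\perp\cap W^\perp$ exceed $n^{-2}$. Thus the projection $w_1$ of $w$ onto $W$ satisfies $\|w-w_1\|\le n^{-4}$, and
\[
w_1^TH_\lambda w_1\ge-n^{-5}-2n^{-2}\ge-\|w_1\|^2 .
\]
The projection is injective on $K'$, so the min--max principle shows that Event II occurs. This contradiction completes the proof.
\end{proof}

\end{document}
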